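# Smoothness Barriers for $H^\infty$ Optimal Causal Interpolation with Minimal-Support Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much delay is needed for smooth causal interpolation when the base function is optimized together with the filter. The base function ranges over the $C^k$ splines of degree $N$ with maximal order and minimal support (MOMS). The filter is linear, time-invariant, causal and stable, and the delay $\tau$ is any positive real number. The criterion is the $H^\infty$ norm of the error system, which equals the worst relative $L^2$ error on the space generated by the base function. There are two sharp barriers. If $\tau\le (k+1)/2$, no design of any degree does better than the zero output. If $\tau>k+1/2$, exact interpolation is possible for all large $N$. Between the barriers the optimal error is positive for every $N$, and we find its exact power of $N$ and its leading constant as $N\to\infty$. We also give the optimal error in closed form for $k=\tau=2$, and explicit exact interpolators whose delay and degree are linear in $k$. A design example treats the $C^2$ case.

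## 1. Introduction

Spline interpolation turns samples into a signal with several continuous derivatives. It consists of a digital filter followed by a hold whose impulse response is the B-spline. For the cubic spline and those of higher degree, the ideal filter has no causal stable realization [11, 13]. Causal substitutes are therefore needed in real-time processing; see, for example, [5, 7, 10].

Nagahara and Yamamoto [6] keep the B-spline and choose the filter by $H^\infty$ optimization. For the cubic spline and $d$ steps of filter delay, they obtain the optimal error $(2-\sqrt3)^d$, which never vanishes. Blu, Thévenaz and Unser [2] change the base function instead. They use the MOMS functions [1, 9], which have the same support and approximation order as the B-spline, and construct such a function from a prescribed stable all-pole filter. The interpolation is then exact and causal, but the smoothness of the B-spline is given up. A comparison with the MOMS method, and the treatment of non-integer delays, are left open in [6].

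These two approaches raise a question which, to our knowledge, has not been asked. *If the output must have $k$ continuous derivatives, how much of the $H^\infty$ error can be removed by choosing the base function?* A $C^k$ MOMS function of degree $N$ has $N-k-1$ free parameters, so one might expect that a large degree removes all of it.

We show that this is false. Let $\tau$ be the total delay, which is $d+1$ in the setting of [6]. In that setting, the error optimized over both the base function and the filter is

- equal to $1$ for every $N$, if $d<k/2$;
- positive for every $N$, and asymptotic to $\left[{d+1\atop k-d}\right](2N)^{k-2d-1}$, if $k/2\le d<k$;
- equal to $0$ for all large $N$, if $d\ge k$.

The bracket is an unsigned Stirling number of the first kind. Thus each derivative costs half a step of delay if the error is to be less than $1$, and a full step if it is to vanish. Theorem 1 gives the result for every real $\tau>0$.

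The statement resembles Dahlquist's barrier for stable multistep methods [4]. The bilinear substitution in Section 3.4 is the one used there, and the zero counting in Section 3.2 is in the spirit of order stars [14]. For B-splines the number of unstable zeros is classical [11]. For $N=1$ and $k=0$, the threshold $\tau>1/2$ is the stability condition of shifted linear interpolation [3]. The zeros of the two polynomials in (4) below were related, in another setting, in [8]. Polynomials orthogonal to powers of the logarithm, which also occur below, were studied in [12].

Section 2 expresses smoothness as an orthogonality condition. Section 3 states the main theorem, proves the first barrier and constructs the designs. Section 4 proves the matching lower bounds. Section 5 gives an example, and Section 6 concludes.

### Notation

- $\mathbb D$: the open unit disc.
- $RH^\infty$: the real rational, causal and stable transfer functions.
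- $\|\cdot\|_\infty$: the maximum modulus on the unit circle.
- $(t)_j=t(t+1)\cdots(t+j-1)$, with $(t)_0=1$.
- $e_r$: the elementary symmetric polynomial of degree $r$.

Zeros are counted with multiplicity. In asymptotic statements $k$ and $\tau$ are fixed, and constants may depend on them.

## 2. Spline interpolation with MOMS functions

### 2.1. The interpolation system

Let $\beta^N$ be the B-spline of degree $N$ with knots $0,1,\dots,N+1$. For $0\le k<N$, the $C^k$ MOMS functions of degree $N$ form the set

$$\mathcal M_{N,k}=\Big\{\beta^N+\sum_{j=1}^{N-k-1}\gamma_j\,(\beta^N)^{(j)}:\ \gamma_j\in\mathbb R\Big\}.$$

Equivalently, $\phi\in\mathcal M_{N,k}$ if and only if

$$\phi(t)=\sum_{0\le l\le t}(-1)^l\binom{N+1}{l}p(t-l),\tag{1}$$

where $p$ is a real polynomial that has leading term $t^N/N!$ and is divisible by $t^{k+1}$.

Given samples $x(n)$ and a filter $\psi\in RH^\infty$, the output is

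$$y(t)=\sum_n(\psi*x)(n)\,\phi(t-n).\tag{2}$$

It is of class $C^k$ and uses only samples taken before time $t$. We want it to approximate $x(t-\tau)$. Write

$$\tau=d+\theta,\quad d\in\{0,1,2,\dots\},\quad 0<\theta\le1,\qquad \phi_\theta(z)=\sum_{j\ge0}\phi(j+\theta)z^{-j}.$$

Then $y(n+\tau)=x(n)$ holds for all data if and only if $\psi\phi_\theta=z^{-d}$. Following [6], we measure the failure of this identity by

$$J(\phi,\psi)=\|z^{-d}-\psi(z)\phi_\theta(z)\|_\infty .\tag{3}$$

The cubic filter $(1+4z^{-1}+z^{-2})/6$ of [6] is the case $\phi=\beta^3$, $\theta=1$.

### 2.2. Smoothness as an orthogonality condition

We use the variable $\zeta=-z^{-1}$ and call $A(\zeta)=\phi_\theta(z)$ the *symbol* of $\phi$. Put

$$(D,K,\theta')=\begin{cases}(N,\ k+1,\ 1-\theta),&\theta<1,\\ (N-1,\ k,\ 1),&\theta=1,\end{cases}\qquad a=\theta-\theta'\in(-1,1).$$

Further, put

$$A^*(\zeta)=\zeta^DA(1/\zeta),\qquad u=-\log\zeta,\qquad d\mu=\frac{d\zeta}{\zeta(1+\zeta)^{N+1}}.$$

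By (1),

$$A(\zeta)=(1+\zeta)^{N+1}\sum_{j\ge0}p(j+\theta)(-\zeta)^j.\tag{4}$$

**Proposition 1.** *A real polynomial $A$ is the symbol of some $\phi\in\mathcal M_{N,k}$ if and only if $\deg A\le D$, $A(-1)=1$, and*

$$\mathcal A(t):=\int_0^1\big[\zeta^{\theta+t}A+\zeta^{\theta'-t}A^*\big]\,d\mu=O(t^K)\quad\text{as }t\to0.\tag{5}$$

*Condition (5) is equivalent to*

$$\int_0^1\big[\zeta^{\theta}A(\zeta)\,q(u)+\zeta^{\theta'}A^*(\zeta)\,q(-u)\big]\,d\mu=0\tag{6}$$

*for all polynomials $q$ of degree less than $K$.*

*Proof.* Formula (4) maps $p(t)=\binom{t-\theta+l}{l}$ to $(1+\zeta)^{N-l}$ for $0\le l\le N$. It is therefore a linear bijection on the polynomials of degree at most $N$. On this basis one checks that $A(-1)/N!$ is the coefficient of $t^N$ in $p$, and that $p(\theta-1)$ is the coefficient of $\zeta^N$ in $A$. On the same basis, the beta integral gives

$$\int_0^\infty\zeta^{\theta+t}A\,d\mu=\frac{\pi\,p(-t)}{\sin\pi(\theta+t)},\qquad 0<\theta+\operatorname{Re}t<1.$$

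If $\theta<1$, then $t^{k+1}$ divides $p$ exactly when this integral is $O(t^{k+1})$. If $\theta=1$, then $p(0)=0$ means $\deg A\le N-1$. In that case the integral is analytic for $|\operatorname{Re}t|<1$, and $t^{k+1}$ divides $p$ exactly when the integral is $O(t^k)$.

Substituting $1/\zeta$ for $\zeta$ on $(1,\infty)$ turns the integral into $\mathcal A(t)$. Differentiation at $t=0$ gives (6). $\square$

## 3. Causal interpolation by joint $H^\infty$ optimization

### 3.1. The problem and its solution

**Problem 1.** Given $0\le k<N$ and $\tau>0$, find

$$J_N(k,\tau)=\inf\{J(\phi,\psi):\ \phi\in\mathcal M_{N,k},\ \psi\in RH^\infty\}.$$

The answer is governed by the integer

$$r=\lceil2\tau\rceil-k-1=2d+\lceil a\rceil+1-K.\tag{7}$$

**Theorem 1.** *Fix an integer $k\ge0$ and a delay $\tau>0$.*

1. *If $\tau\le(k+1)/2$, then $J_N(k,\tau)=1$ for every $N>k$.*
2. *If $(k+1)/2<\tau\le k+1/2$, then $J_N(k,\tau)>0$ for every $N>k$, and*
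$$\lim_{N\to\infty}(2N)^rJ_N(k,\tau)=e_r(\tau-1,\tau-2,\dots,\tau-d).$$
3. *If $\tau>k+1/2$, then for every sufficiently large $N$ there are $\phi\in\mathcal M_{N,k}$ and $\psi\in RH^\infty$ with $J(\phi,\psi)=0$.*

The three cases are $r\le0$, $1\le r\le d$ and $r>d$, respectively. We abbreviate the limit in part 2 to $e_r$. It is the coefficient of $t^{d-r}$ in $(\theta+t)_d$.

In the variable $\zeta$ we have

$$J=\|E\|_\infty,\qquad E(\zeta)=\zeta^d-\Psi(\zeta)A(\zeta),$$

where $\Psi(\zeta)=(-1)^d\psi(z)$ is real rational with no pole in $\overline{\mathbb D}$. Suppose that $J<1$. Then $A$ has no zero on the unit circle. By Rouché's theorem, the number $\nu$ of its zeros in $\mathbb D$, which are the unstable zeros of $\phi_\theta$, satisfies $\nu\le d$. Each such zero $\lambda$ satisfies

$$|\lambda|^d=|E(\lambda)|\le J.\tag{8}$$

### 3.2. Unstable zeros forced by smoothness

**Proposition 2.** *Let $A$ be the symbol of $\phi\in\mathcal M_{N,k}$. If $A$ has no zero on the unit circle and has $\nu$ zeros in $\mathbb D$, then*

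$$K\le2\nu+\lceil a\rceil .$$

*Proof.* Let $g_\pm=\zeta^aA\pm A^*$. By (6), with respect to $\zeta^{\theta'}d\mu$, the function $g_+$ is orthogonal to the even powers $u^j$ with $j<K$, and $g_-$ to the odd ones. Unless it vanishes identically, $g_+$ therefore changes sign at least $\lceil K/2\rceil$ times in $(0,1)$. Otherwise a polynomial in $u^2$ with the same sign changes would violate the orthogonality. Likewise $g_-$ vanishes identically or changes sign at least $\lfloor K/2\rfloor$ times.

Let $a=0$. Then $g_+(1)=2A(1)\ne0$. For $0<\alpha<1$, the polynomial $A+\alpha A^*$ has $\nu$ zeros in $\mathbb D$, because $|A^*|=|A|$ on the circle. The sign changes of $g_+$ persist for $\alpha$ near $1$. Hence $\lceil K/2\rceil\le\nu$.

Let $a\ne0$. Neither of $g_\pm$ vanishes identically, since $\zeta^a$ is not rational. A small real perturbation of $A$ preserves $\nu$, the absence of zeros on the circle, and the $K$ sign changes just found. We may thus assume that $A$ has simple zeros, that $A$ and $A^*$ are coprime, and that $A(0)A^*(0)\neq0$.

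Put $R=\zeta^aA/A^*$ on $\Omega=\mathbb D\setminus(-1,0]$. We count the solutions of $R=\pm\alpha$ for $0<\alpha<1$. There are at least $K$ when $\alpha$ is near $1$.

The count does not depend on $\alpha$, because no solution can reach $\partial\Omega$. Indeed, $|R|=1$ on the circle, $R$ tends to $0$ or $\infty$ at the origin, and on either edge of the slit $R$ is zero, infinite or non-real.

As $\alpha\to0$, the solutions approach the zeros of $R$ in $\overline\Omega$. These are of three kinds.

- A zero of $A$ in $\Omega$ attracts two solutions.
- At a zero $\lambda$ on the slit, the branch continued from above has a non-real derivative. Exactly one of the solutions $\lambda\pm\alpha/R'(\lambda)+O(\alpha^2)$ lies above the slit. The same holds from below, so $\lambda$ also attracts two solutions.
- The origin is a zero only if $a>0$. Near it, $R=c\,\xi^a$ with $c$ real, where $\xi=\zeta+O(\zeta^2)$ is a conformal coordinate that is real on the real axis. Since $|\arg\xi^a|<\pi$, there is exactly one solution.

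The total is $2\nu+\lceil a\rceil$. $\square$

If $J<1$, Proposition 2 and $\nu\le d$ give $r\ge1$. Since $\psi=0$ gives $J=1$, part 1 of Theorem 1 follows.

**Remark 1.** Let $\theta=1$ and let $k$ be even. The B-spline $\beta^{k+1}$ has exactly $k/2$ unstable zeros [11]. By Proposition 2, no $C^k$ MOMS function of any degree has fewer, unless its symbol vanishes on the unit circle.

### 3.3. Design of the base function and the filter

**Proposition 3.** *If $1\le r\le d$, then $\limsup_{N\to\infty}(2N)^rJ_N(k,\tau)\le e_r$. If $r>d$, then $J=0$ is attained for all large $N$.*

*Proof.* If $r>d+1$, increase $k$ until $r=d+1$; this only shrinks $\mathcal M_{N,k}$. Put

$$i=d+1-r,\qquad \ell=d+\lceil a\rceil,\qquad\sigma=\lceil a\rceil-a\in[0,1).$$

Then $K=i+\ell$ and $0\le i\le d\le\ell$. We first solve (5) with

$$A=(1-\zeta)^mQ,\qquad m=D-d-\ell,\qquad Q=\sum_{j=0}^{d+\ell}c_j\zeta^j,$$

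where $c_d=1$ and $c_j=0$ for $i\le j<d$. This is a system of $K$ linear equations for the remaining $K$ coefficients.

Let $M=m+N+1\sim2N$, $L=\log M$ and $W=(1-\zeta)^m(1+\zeta)^{-N-1}$. We have $W\le e^{-M\zeta/2}$ on $[0,1]$ and $\log W=-M\zeta+O(M\zeta^2)$ on $[0,1/2]$. Hence $W-e^{-M\zeta}=O(M\zeta^2e^{-M\zeta/2})$, and

$$\Lambda(s):=\int_0^1\zeta^{s-1}W\,d\zeta=M^{-s}\big(\Gamma(s)+O(1/M)\big)$$

locally uniformly in $\operatorname{Re}s>0$. Moreover,

$$\mathcal A(t)=\sum_jc_j\big[\Lambda(\theta+j+t)+(-1)^m\Lambda(\theta'+d+\ell-j-t)\big].$$

At $t=0$, the second argument minus the first is $2(d-j)+\sigma$. This is at least $2$ for $j<d$ and less than $-1$ for $j>d$. Set $\tilde c_j=c_jM^{d-j}$ for $j\le d$, and $\tilde c_j=c_jM^{j-d-\sigma}$ for $j>d$. For $|t|\le1/L$ we obtain

$$M^{\theta+d}\mathcal A(t)=M^{-t}\Gamma(\theta+t)R_1(t)+M^{t}\Gamma(\theta'-t)R_2(t)+\sum_j\tilde c_j\Delta_j(t),\tag{9}$$

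where each $\Delta_j$ is analytic and $O(1/M)$, and

$$R_1=(\theta+t)_d+\sum_{j<i}\tilde c_j(\theta+t)_j,$$

$$R_2=(-1)^m\Big[M^{-\sigma}(\theta'-t)_\ell+\sum_{j>d}\tilde c_j(\theta'-t)_{d+\ell-j}\Big].$$

Let $X(s)$ be the part of degree less than $i$ of $L^iR_1(s/L)$. Let $Y(s)$ be the part of degree less than $\ell$ of $L^iR_2(s/L)$. We take the coefficients of $X$ and $Y$ as new unknowns. The $\tilde c_j$ are affine functions of them with coefficients $O(L^\ell)$. The omitted parts of the two polynomials do not involve the unknowns, and they are bounded because $i\le\ell$.

Multiply (9) by $L^i$ and put $t=s/L$. Uniformly on $|s|\le1$, the result is

$$\Gamma(\theta)e^{-s}X(s)+\Gamma(\theta')e^{s}Y(s),\tag{10}$$

plus a linear function of the unknowns with coefficients $o(1)$, plus a bounded term independent of them.

The function (10) solves $(\partial_s+1)^i(\partial_s-1)^\ell f=0$, an equation of order $K$. Its first $K$ Taylor coefficients therefore vanish only if $X=Y=0$. By Cauchy's estimates, the matrix of our system converges to an invertible matrix, and its right-hand side is bounded. For large $N$ there is thus a unique solution, and $X$, $Y$ remain bounded.

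Consequently $c_j=O(L^\ell M^{\sigma-1})\to0$ for $j>d$. Also, the coefficients of $R_1$ of degree less than $i$ tend to zero. Hence the $\tilde c_j$ with $j<i$ are bounded, and $\tilde c_{i-1}\to-e_r$ if $i\ge1$. We can therefore write

$$Q=Q_0+\zeta^dQ_1,\qquad \|Q_1-1\|_\infty\to0,\tag{11}$$

where $Q_0=0$ if $i=0$, and $\|Q_0\|_\infty=(e_r+o(1))M^{-r}$ if $i\ge1$.

It remains to move the zero at $\zeta=1$ off the circle. For each large $N$, replace $(1-\zeta)^m$ by $(1-w\zeta)^m$ with $0<w<1$. The system is nonsingular at $w=1$, so (11) and the statements on $Q_0$ remain true if $w=w(N)$ is close enough to $1$.

Since $Q(-1)\neq0$, we can choose $c$ so that $A=c(1-w\zeta)^mQ$ has $A(-1)=1$. By Proposition 1, $A$ is the symbol of some $\phi\in\mathcal M_{N,k}$. The filter

$$\Psi=\frac1{c\,(1-w\zeta)^mQ_1}$$

is stable and gives $E=-Q_0/Q_1$. Both assertions follow. $\square$

This proves part 3 of Theorem 1 and the upper bound in part 2.

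### 3.4. Closed-form solutions

We first take the smoothness of the cubic spline, with $d=1$ and $\theta=1$. For $N=3$ the optimal error is $2-\sqrt3$ [6]. All higher degrees can also be solved exactly.

**Proposition 4.** *Let $N\ge4$, $m=\lfloor N/2\rfloor$ and $h_m=\sum_{l=1}^m1/(2l-1)$. Then*

$$J_N(2,2)=\frac{1-\sqrt\rho}{1+\sqrt\rho},\qquad\rho=\frac{(m-1)\,h_m}{m\,h_{m-1}}.$$

*Proof.* The substitution $s=(1-\zeta)/(1+\zeta)$ maps $\mathbb D$ onto the right half-plane. By Proposition 1, symbols correspond to the monic polynomials $P(s)=(1+s)^{N-1}A(\zeta)$ of degree $N-1$ with

$$\int_{-1}^1P\,ds=\int_{-1}^1P\operatorname{artanh}s\,ds=0.\tag{12}$$

Let $J<1$. By Proposition 2, $P$ has exactly one zero $\xi$ in the right half-plane, and it is real. By (8), $J\ge|1-\xi|/(1+\xi)$.

Let $P_0$ and $P_1$ be the even and odd parts of $P$. For $\alpha>0$, the polynomial $P_0+\alpha P_1$ corresponds to $\frac12[(1+\alpha)A+(1-\alpha)A^*]$. By Rouché's theorem it has exactly one zero in the right half-plane. Letting $\alpha\to0$ and $\alpha\to\infty$, we see that $P_0$ and $P_1$ each have at most one such zero. (If $P_1\equiv0$, omit it from what follows.)

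By (12), each of them has a zero in $(0,1)$. Hence

$$P_0=(s^2-\xi_0^2)G_0,\qquad P_1=(s^2-\xi_1^2)G_1,\qquad \xi_0,\xi_1\in(0,1),$$

where $G_0$ and $G_1$ have all their zeros on the imaginary axis. The nonzero coefficients of each are therefore of one sign.

The two signs agree. Otherwise, since $P_0(0)=A(1)\ne0$, the polynomial $P_0+\alpha P_1$ would for large $\alpha$ have one positive zero near $0$ and another near $\xi_1$. It follows that $\xi\le\max(\xi_0,\xi_1)$.

Integration by parts gives $\int_0^1s^{2n-1}\operatorname{artanh}s\,ds=h_n/(2n)$. So by (12), $\xi_0^2$ and $\xi_1^2$ are weighted means of the moment ratios $\rho_j$, $0\le j\le N-3$, where

$$\rho_{2n-2}=\frac{2n-1}{2n+1},\qquad\rho_{2n-3}=\frac{(n-1)h_n}{n\,h_{n-1}}.$$

Both sequences increase with $n$, by the Cauchy–Schwarz inequality. Since $h_{m-1}\le m-1$,

$$\frac{h_m}{h_{m-1}}\ge1+\frac1{(m-1)(2m-1)}>1+\frac1{(m-1)(2m+1)}=\frac m{m-1}\,\rho_{2m-2}.$$

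The largest ratio is thus $\rho_{2m-3}=\rho<1$. Hence $\xi\le\sqrt\rho$, which gives the lower bound.

Conversely, solve (12) for $c_0,c_1$ with

$$P\propto(s^2+c_1s+c_0)(s+\varepsilon)^{2m-3}(1+\varepsilon s)^{N-2m}.$$

At $\varepsilon=0$ the system is nonsingular, with solution $c_1=0$, $c_0=-\rho$. For small $\varepsilon>0$ we get a symbol with exactly one zero $\lambda$ in $\overline{\mathbb D}$, and $\lambda\to(1-\sqrt\rho)/(1+\sqrt\rho)$ as $\varepsilon\to0$. The filter $\Psi=(\zeta-\lambda)/A$ gives $E=\lambda$. $\square$

Proposition 3 does not say how large the degree must be. With about four times the critical delay, there is an explicit exact design of degree $5k+3$.

**Proposition 5.** *Let $\theta=1$, $d\ge4k+2$ and $N=k+d+1$. Define $\phi\in\mathcal M_{N,k}$ by (1) with*

$$p(t)=t^{k+1}(t-1)(t-2)\cdots(t-d)/N!.\tag{13}$$

*Then $\psi=z^{-d}/\phi_1$ is a causal stable all-pole filter of order $k$, and $J(\phi,\psi)=0$.*

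*Proof.* Let $F(v)=e^{(d+1)v}(1+e^v)^{-d-2}=\sum_jf_jv^j$. By (4), $\zeta A(\zeta)(1+\zeta)^{-N-1}$ is a nonzero multiple of $F^{(k)}(v)$, where $\zeta=e^v$. As $A/\zeta^d$ is a polynomial of degree at most $k$, it suffices to show that $F^{(k)}$ has $k$ positive zeros.

We have

$$\frac{F'}F=\frac d2-(d+2)\sum_{n=1,3,5,\dots}\frac{2v}{v^2+\pi^2n^2}.$$

Suppose that $0<f_0\le\dots\le f_j$ with $j<k$. The coefficient of $v^j$ in $2vF/(v^2+\pi^2n^2)$ is an alternating sum with decreasing terms, and is at most $2f_j/(\pi n)^2$. Summing over $n$ gives

$$(j+1)f_{j+1}\ge\Big(\frac d2-\frac{d+2}4\Big)f_j\ge kf_j.$$

By induction, $F^{(j)}(0)>0$ for all $j\le k$.

Each $F^{(j)}$ tends to zero at $\pm\infty$, is positive near $-\infty$, and is a positive function times a polynomial of degree at most $j$ in $e^v$. By Rolle's theorem it has exactly $j$ real zeros. They are simple and interlace with those of $F^{(j+1)}$. If they are all positive, then $F^{(j+1)}$ has at most one zero in $(-\infty,0]$, and $F^{(j+1)}(0)>0$ excludes it. A second induction completes the proof. $\square$

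## 4. Performance analysis

### 4.1. The error in continuous time

Proposition 3 of [6] bounds the relative $L^2$ error by $J$ times a constant that depends on $\phi$. Since $\phi$ now varies, we note that this constant is $1$.

**Proposition 6.** *Let $\phi\in\mathcal M_{N,k}$ and $\psi\in RH^\infty$. For $x(t)=\sum_nc(n)\phi(t+\theta-n)$, let $y$ be given by (2). Then*

$$\sup_{0\ne c\in\ell^2(\mathbb Z)}\frac{\|x(\cdot-\tau)-y\|_{L^2}}{\|x\|_{L^2}}=J(\phi,\psi).$$

*Proof.* The error is $\sum_n(e*c)(n)\phi(t-n)$, where $e$ has the transfer function $z^{-d}-\psi\phi_\theta$. The squared norm of $\sum_nc(n)\phi(\cdot-n)$ is $\frac1{2\pi}\int_0^{2\pi}|\hat c|^2G\,d\omega$, where $G(\omega)=\sum_l|\hat\phi(\omega+2\pi l)|^2$. This weight is a nonzero trigonometric polynomial, so it is positive almost everywhere. Multiplication by $\hat e$ has norm $\|\hat e\|_\infty$ in the weighted space. $\square$

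### 4.2. The second barrier

For the rest of this section let $1\le r\le d$ and $i=d+1-r$. Consider any pair $(\phi,\psi)$ with $J<1$, and factor its symbol as

$$A=c\,UH,\qquad H=\prod_{j=1}^{D-\nu}(1-w_j\zeta),\quad|w_j|<1,$$

where $U$ is monic of degree $\nu$ and has all its zeros in $\mathbb D$. Some $w_j$ may be zero. We now put $\ell=\nu+\lceil a\rceil$. By (7) and Proposition 2,

$$1\le i+d-\nu=K-\ell\le\nu\le\ell,\qquad\theta+\nu\le\theta'+\ell.\tag{14}$$

Define

$$U^*=\zeta^\nu U(1/\zeta),\qquad b=\prod_{j=1}^{D-\nu}\frac{\zeta-w_j}{1-w_j\zeta},\qquad W=\frac H{(1+\zeta)^{N+1}}.$$

On $[0,1]$ these functions are real, with $0<U^*\le2^\nu$, $|b|\le1$ and $W>0$. Equation (6) becomes

$$\int_0^1\big[\zeta^\theta U\,q(u)+\zeta^{\theta'}U^*b\,q(-u)\big]\,W\,\frac{d\zeta}\zeta=0,\qquad\deg q<K.\tag{15}$$

The stable factor $H$ is arbitrary, but two numbers suffice to control it.

The first number describes $W$. Extend the list of the $w_j$ by zeros to length $N+1$, and set

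$$\omega_j=1+w_j,\qquad M=\sum_j\operatorname{Re}\omega_j\le2N+2.$$

With $s=\zeta/(1+\zeta)\in[0,1/2]$ we have $W=\prod_j|1-\omega_js|$. Bernoulli's inequality and $|\omega_j|^2\le2\operatorname{Re}\omega_j$ give

$$(1-2s)^{\operatorname{Re}\omega_j/2}\le1-s\operatorname{Re}\omega_j\le|1-\omega_js|\le e^{-s(1-s)\operatorname{Re}\omega_j}.$$

Therefore

$$\Big(\frac{1-\zeta}{1+\zeta}\Big)^{M/2}\le W(\zeta)\le e^{-M\zeta/(1+\zeta)^2}\le e^{-M\zeta/4}.\tag{16}$$

The second number describes $b$. List the zeros of $b$ in $(0,1)$ as $\zeta_1\le\zeta_2\le\cdots$, and continue the list by ones. Since $|\zeta-w|/(1-w\zeta)\le\max(\zeta,w)$ for $\zeta,w\in(0,1)$, we have

$$|b(\zeta)|\le\max(\zeta,\zeta_\ell)^\ell.\tag{17}$$

In particular, $\zeta^{\theta'}|b|\le\zeta^{\theta+\nu}$ on $[\zeta_\ell,1)$, by (14).

Below $\zeta_\ell$ we control the sign of $b$ instead, using the test polynomials

$$q_\epsilon(u)=u^\epsilon\prod_{j=1}^{\ell-1}(u-\log\zeta_j),\qquad\epsilon\in\{0,1\}.$$

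They have degree at most $\ell$ and satisfy $|q_\epsilon(-u)|\le q_\epsilon(u)$ for $u\ge0$. The product $b(\zeta)q_\epsilon(-u)$ does not change sign on $(0,\zeta_\ell)$, and its sign there can be prescribed by the choice of $\epsilon$.

**Proposition 7.** *Let $1\le r\le d$. Along any sequence of pairs with $J\to0$, of arbitrary degrees, $M\to\infty$.*

*Proof.* Otherwise pass to a subsequence on which $M$ is bounded, $\nu$ is constant and $\zeta_\ell$ converges. By (16), $W_0\le W\le1$ for a fixed function $W_0$ that is positive on $(0,1)$. By (8), $U\to\zeta^\nu$ and $U^*\to1$. Thus (15) gives

$$\int_0^1\big[\zeta^{\theta+\nu}q(u)+\zeta^{\theta'}b\,q(-u)\big]\,W\,\frac{d\zeta}\zeta\to0,\tag{18}$$

uniformly over all $q$ with $\deg q\le\ell$ and $|q(\pm u)|\le(1+u)^\ell$ for $u\ge0$.

Suppose that $\zeta_\ell\ge\delta>0$. Take $q=q_\epsilon/q_\epsilon(1)$, with $b\,q(-u)\ge0$ on $(0,\zeta_\ell)$. The bracket in (18) is then nonnegative on $(0,1)$, and at least $\zeta^{\theta+\nu}$ for $\zeta<\min(\delta,1/e)$. This contradicts (18).

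Suppose that $\zeta_\ell\to0$. Take $q=1+u$. The contribution of $(0,\zeta_\ell)$ tends to zero. On $[\zeta_\ell,1)$ the bracket is at least $2\zeta^{\theta+\nu}\min(1,u)$. This again contradicts (18). $\square$

Since $M\le2N+2$, it follows that $J_N(k,\tau)>0$ for each $N$. Together with part 1 of Theorem 1, this shows that exact interpolation is impossible for $\tau\le k+1/2$.

### 4.3. The sharp constant

Take a sequence of pairs with $J\to0$. Let $\kappa\ge M^{-\nu}$ be the largest modulus of a coefficient of $U(\eta/M)$, as a polynomial in $\eta$. Pass to a subsequence on which $\nu$ is constant and $U(\eta/M)/\kappa$ converges to a polynomial $V\ne0$.

**Proposition 8.** *For $0\le j<K-\ell$,*

$$I_j:=\int_0^\infty V(\eta)\,(-\log\eta)^j\,\eta^{\theta-1}e^{-\eta}\,d\eta=0.$$

*Proof.* Let $L=\log M$, which tends to infinity by Proposition 7. In (15) take

$$q(u)=(u-L)^j\,\frac{\tilde q(u)}{\tilde q(L)},$$

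where $\tilde q$, to be chosen, is a product of at most $\ell$ factors $u+v$ with $v\ge0$.

Substitute $\zeta=\eta/M$, so that $u=L-\log\eta$, and multiply by $M^\theta/\kappa$. The ratio $\tilde q(u)/\tilde q(L)$ tends to $1$ and is at most $(1+|\log\eta|)^\ell$. By (16), $W(\eta/M)\to e^{-\eta}$. By dominated convergence, the first term of (15) tends to $I_j$. The second term, which we call $T$, therefore tends to $-I_j$.

Put $\eta_*=M\zeta_\ell$. By (14), (16) and (17), the integrand of $T$ is bounded in modulus by

$$2^\nu\,\eta^{\theta'-1}\max(\eta,\eta_*)^\ell\,e^{-\eta/4}\,|q(-u)|.\tag{19}$$

One of the following two cases holds along a subsequence.

*Case 1: $\eta_*\le L^{1/(2\ell)}$.* Choose $\tilde q=(u+L)^\ell$. Then

$$|q(-u)|\le(2L)^{j-\ell}(1+|\log\eta|)^{j+\ell}.$$

By (14), $j\le\ell-1$. Hence (19) gives $T=O(L^{-1/2})$, and $I_j=0$.

*Case 2: $\eta_*>L^{1/(2\ell)}$.* Choose $\tilde q=q_\epsilon$, with $\epsilon$ such that $I_j\,b\,q(-u)\ge0$ on $(0,\zeta_\ell)$. This is possible because $(-u-L)^j$ has constant sign. Now

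$$|q(-u)|\le(2L)^j(1+|\log\eta|)^{j+\ell}.$$

By (19), the part of $T$ with $\eta\ge\eta_*$ is $O(L^je^{-\eta_*/8})$, which tends to zero. Hence $\liminf I_jT\ge0$. Since $I_jT\to-I_j^2$, we get $I_j=0$. $\square$

*Completion of the proof of Theorem 1.* Suppose that $\liminf(2N)^rJ_N(k,\tau)<e_r$. Since $M\le2N+2$, there is a sequence of pairs with

$$J\to0,\qquad\limsup M^rJ<e_r.\tag{20}$$

Take a subsequence and a limit $V$ as above.

Suppose first that $\nu<d$. Then $K-\ell\ge i+1$, so by Proposition 8 the polynomial $V$ changes sign at least $i+1$ times on $(0,\infty)$. Eventually $U$, and hence $\zeta^d-E$, has $i+1$ distinct zeros in $[C_1/M,C_2/M]$, with fixed $C_1,C_2>0$. By Rolle's theorem and Cauchy's estimate, some $\xi$ in this interval satisfies

$$\frac{d!}{(d-i)!}\,\xi^{d-i}=E^{(i)}(\xi)=O(J).$$

As $d-i=r-1$, we get $M^rJ\to\infty$, contrary to (20).

Thus $\nu=d$. Write $U=\zeta^d+\sum_{j<d}c_j\zeta^j$. The polynomial $\zeta^d-U$ interpolates $E$ at the zeros of $U$. By Hermite's formula, it is the mean over $|\xi|=1$ of

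$$E(\xi)\cdot\frac{\xi\,(U(\xi)-U(\zeta))}{U(\xi)\,(\xi-\zeta)}.$$

Since $U\to\zeta^d$, the coefficient of $\zeta^j$ in this fraction tends uniformly to $\xi^{-j}$. Therefore

$$|c_j|\le(1+o(1))J.\tag{21}$$

For $i\le j<d$ this gives $|c_j|M^{-j}/\kappa=O(JM^{r-1})\to0$. Hence $V=v_d\eta^d+\sum_{j<i}v_j\eta^j$. Proposition 8 says that

$$\frac1{\Gamma(\theta+t)}\int_0^\infty V(\eta)\,\eta^{\theta+t-1}e^{-\eta}\,d\eta=v_d(\theta+t)_d+\sum_{j<i}v_j(\theta+t)_j$$

is $O(t^i)$. If $v_d=0$, this forces $V=0$. So $v_d\ne0$, and the coefficient of $t^{i-1}$ gives $v_{i-1}=-e_rv_d$. In other words, $c_{i-1}M^r\to-e_r$. By (21), this contradicts (20). $\square$

**Remark 2.** The restriction to MOMS functions is essential. Blending consecutive backward Lagrange polynomials of degree $N$ by a smooth step function gives an exact $C^\infty$ interpolator with $\tau=1$. Its kernel has support of length $N+2$ and is not a spline of degree $N$.

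**Remark 3.** As in [6], the gain of the filter is not constrained. The lower bounds remain valid under any such constraint. The designs in Propositions 3 and 4, however, have poles close to the unit circle, and we do not claim that they are insensitive to noise.

## 5. Design Example

We take $k=2$ and $\theta=1$, so that the output is as smooth as a cubic spline.

The example in [6] uses $d=3$ and has optimal error $0.0192$. Formula (13) already gives a stable filter at this delay, although $d$ is below the range of Proposition 5. With $N=6$ it gives

$$\phi=\beta^6-(\beta^6)'+\tfrac{11}{30}(\beta^6)''-\tfrac1{20}(\beta^6)''',\qquad\phi_1(z)=z^{-3}\,\frac{16+13z^{-1}+z^{-2}}{30}.$$

The filter $\psi(z)=30/(16+13z^{-1}+z^{-2})$ has the poles $(-13\pm\sqrt{105})/32$, approximately $-0.086$ and $-0.726$. It interpolates exactly.

For $d=2$, the smallest degree that allows exact interpolation is $7$. Indeed, $J=0$ requires $U=\zeta^\nu$, and Theorem 1 excludes $\nu<2$. In the variable of (12), we therefore need $P\propto(1-s)^2G$, where $G=\sum_jg_js^j$ has degree $N-3$ and all its zeros in the open left half-plane. For $N\le7$, the conditions (12) are equivalent to

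$$70g_0-35g_1+28g_2-21g_3+18g_4=0,\qquad105g_0+14g_3=13g_4.$$

The coefficients $g_0,\dots,g_{N-3}$ are nonzero and of one sign, so the second equation excludes $N\le6$. For $N=7$, the polynomial

$$G=105s^4+90s^3+100s^2+82s+1$$

satisfies both equations and the Routh–Hurwitz condition $g_1g_2g_3>g_1^2g_4+g_0g_3^2$.

Table 1 collects these results with those of Theorem 1 and Proposition 4.

**Table 1.** Optimal $H^\infty$ error with $C^2$ output.

| $d$ | Cubic B-spline [6] | Optimized MOMS function |
|---|---|---|
| 0 | 1 | 1 for every $N$ |
| 1 | 0.2679 | 0.1010 for $N=4,5$; 0.0663 for $N=6,7$; asymptotic to $1/(2N)$ |
| 2 | 0.0718 | 0 for $N=7$ |
| 3 | 0.0192 | 0 for $N=6$ |

## 6. Conclusion

We have studied the joint $H^\infty$ design of a $C^k$ MOMS base function and a causal stable filter, for any real delay $\tau>0$. An error below $1$ is achievable at some degree if and only if $\tau>(k+1)/2$. Zero error is achievable at some degree if and only if $\tau>k+1/2$. Between these barriers the optimal error is asymptotic to $e_r(\tau-1,\dots,\tau-d)(2N)^{-r}$, with $r=\lceil2\tau\rceil-k-1$.

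Two questions remain open. One is the least degree that gives exact interpolation just above the second barrier, for general $k$. The other is the optimal error when the gain of the filter is bounded.
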